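\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Tmin}{\mathcal{T}^{\mathsf{min}}_p}
\newcommand{\Smin}{\mathcal{S}^{\mathsf{min}}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\bc}{\mathsf{bc}^+_{\mathrm{AQ}}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\xbf}{\mathbf{x}}

\title{FO-Rewriting Rooted Conjunctive Queries in \EL:\\
a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Ontology-mediated queries that have a first-order (FO) rewriting can
  be answered by a relational database. Hansen and Lutz proposed to
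  rewrite rooted conjunctive queries under \EL-ontologies by running a
  backwards chaining algorithm on a family of atomic queries. We show
  that, as printed, their construction can wrongly report that no
  rewriting exists. We make two small corrections and give a short
  proof of the corrected theorem for all \EL-ontologies, data
  signatures, and rooted conjunctive queries. The only external result
  used is the locality of first-order logic. The proof also yields a
  black box reduction from rooted to atomic queries that is exponential
  only in the size of the conjunctive query.
\end{abstract}

\section{Introduction}

An ontology-mediated query (OMQ) combines a database query with an
ontology. To answer it with an SQL system, one looks for an equivalent
first-order (FO) query, called an \emph{FO-rewriting}. When the ontology
is written in the description logic \EL, such a rewriting need not
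exist. Its existence is \textsc{ExpTime}-complete to decide, both for
atomic queries (AQs) \cite{BLW13} and for conjunctive queries (CQs)
\cite{BHLW16}. For AQs, there is nevertheless a complete algorithm that
works well in practice \cite{HLSW15}. It is based on backwards chaining.

Hansen and Lutz \cite{HL17} lift this method to \emph{rooted CQs
(rCQs)}, in which every connected component contains an answer variable.
They translate an rCQ into finitely many AQs and run backwards chaining
on each, using a second ontology to minimize the queries generated.
Their main theorem \cite[Proposition~2]{HL17} says that if all runs have
finite output, then the outputs can be assembled into a rewriting, and
that otherwise there is no FO-rewriting. The purpose of this paper is to
give a simpler proof.

The theorem first needs a correction, because its `otherwise' part is
false as printed. Take the ontology and query
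\[
  \{\exists r.B \sqsubseteq A,\ \exists s.A \sqsubseteq A\}
  \quad\text{and}\quad
  q_0(x,y)=A(x)\wedge r(x,y)\wedge B(y).
\]
The first atom follows from the other two, so $r(x,y)\wedge B(y)$ is a
rewriting. The minimization ontology of \cite{HL17} draws no inferences
along the query atom $r(x,y)$, and backwards chaining unfolds $A(x)$
forever. We repair this by adding polynomially many inclusions that
Hansen and Lutz already use in another reduction. One must also skip
those AQs whose translation back requires a role that cannot occur in
the data. Neither correction restricts the OMQs covered or changes the
chaining algorithm. We prove both parts of the corrected theorem
(Proposition~\ref{prop:main}), and our proof of the first part does not
need the corrections.

The argument in \cite{HL17} goes through a second backwards chaining
algorithm that works directly on rCQs. Completeness of that algorithm is
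shown by an induction that has to redo earlier chaining steps whenever
query variables are identified. Finiteness of its output comes from a
characterization of FO-rewritability by pseudo ditree ABoxes
\cite{BHLW16}. The minimization steps of the two algorithms are then
matched up, and each algorithm is simulated by the other.

We need neither the second algorithm, nor the simulations, nor the
characterization. Instead, we show that the minimization ontology
accepts a concept exactly when its translation implies the original OMQ.
One direction of this equivalence is soundness. The other, together with
locality, bounds the depth of minimal concepts and so gives finiteness.
Completeness is independent of how concepts are minimized, and variables
are identified only once, before any chaining takes place.

The same lemmas show that backwards chaining can be replaced with any
procedure for FO-rewritability of AQs (Proposition~\ref{prop:box}). In
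\cite{HL17}, such a `black box' reduction is obtained only for
\emph{tree-quantified} CQs, where it takes polynomial time. We recover
that result as a special case, with the same proviso on roles that
cannot occur in the data. The two propositions are proved in full in the
appendix.

\medskip
\noindent{\bf Related Work.}
The constructions studied here are due to Hansen and Lutz, and the
appendix of \cite{HL17} contains the only earlier argument for the
theorem that we know. The equivalence just mentioned is asserted there
for the uncorrected construction, in the proof sketch of Lemma~6. We
prove it by translating countermodels, a method that they indicate for
tree-quantified CQs. Fork rewritings and splittings go back to Lutz
\cite{Lutz08}. Proving backwards chaining complete by undoing chase steps
is standard, see \cite{HL17} and, for similar results,
\cite{HLSW15,KLMT15}. The use of locality to bound the relevant depth of
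an ABox comes from \cite{BLW13,BHLW16}. Lutz and Sabellek \cite{LS19}
build on such depth bounds to classify the data complexity of OMQs based
on \EL.

\section{Preliminaries}
\label{sect:prelims}

A \emph{structure} (or interpretation) consists of a non-empty domain
and a set of atoms $A(a)$ and $r(a,b)$, where $A$ is a concept name and
$r$ a role name. Atoms $r(a,b)$ are also called \emph{edges}. Distance
and connectedness ignore the direction of edges. An \emph{ABox} is a
finite structure in which every element occurs in an atom. For a set of
names $\Sigma$, the prefix `$\Sigma$-' indicates that only names from
$\Sigma$ are used.

\emph{\EL-concepts} are built from $\top$ and concept names using
$C\sqcap D$ and $\exists r.C$. We identify a concept with the
corresponding finite directed tree, up to isomorphism. Thus
$a\in C^\Imc$ iff some homomorphism from $C$ to $\Imc$ sends the root to
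$a$, and $\models C\sqsubseteq D$ iff $D$ maps to $C$, root to root. A
\emph{branch} $\exists r.G$ at a node $z$ is an edge $r(z,z')$ together
with the subtree $G$ rooted at $z'$. To \emph{attach} $C$ at $a$ is to
add a fresh copy of $C$ whose root is $a$. A \emph{TBox} (ontology) is a
finite set of inclusions $E\sqsubseteq F$ between concepts, and $\Imc$
is a \emph{model} of it if $E^\Imc\subseteq F^\Imc$ for all of them.

A \emph{CQ} is a finite structure $q$ with a tuple $\xbf_q$ of
\emph{answer variables}. Repetitions in $\xbf_q$ express equalities. A
\emph{match of $q$ for $\abf$} in $\Imc$ is a homomorphism from $q$ to
$\Imc$ that sends $\xbf_q$ to $\abf$. A \emph{UCQ} is a finite
disjunction of CQs of the same arity, and an \emph{AQ} has the form
$A(x)$. An \emph{OMQ} $Q=(\Tmc,\Sigma,q)$ consists of a TBox, a set of
names, and a CQ. It is from $(\EL,\text{rCQ})$ if $q$ is rooted. For any
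finite structure $\Amc$, we write $\Amc\models Q(\abf)$ if $q$ has a
match for $\abf$ in every model of $\Tmc$ that contains $\Amc$. An
\emph{FO-rewriting} of $Q$ is an FO formula $\varphi$, with equality and
without constants, such that $\Amc\models Q(\abf)$ iff
$\Amc\models\varphi(\abf)$ for all $\Sigma$-ABoxes $\Amc$ and tuples
$\abf$ over $\Amc$.

A \emph{chase step} picks $E\sqsubseteq F\in\Tmc$ and attaches $F$ at an
element that satisfies $E$. The \emph{chase} $\ch_\Tmc(\Amc)$ is the
union of a fair sequence $\Amc=\Amc_0\subseteq\Amc_1\subseteq\cdots$ of
such steps. It is a model of $\Tmc$, and every homomorphism from $\Amc$
to a model of $\Tmc$ extends to it, one step at a time. Hence
$\Amc\models Q(\abf)$ iff $q$ has a match for $\abf$ in
$\ch_\Tmc(\Amc)$. In that case, $q$ has a match for $h(\abf)$ in $\Imc$
whenever $h$ is a homomorphism from $\Amc$ to a model $\Imc$ of $\Tmc$.

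The following notion separates tree parts from the rest, both in models
and in queries.

\begin{definition}[Base]
  A set $V$ of elements is a \emph{base} of a structure if no edge leads
  from outside $V$ into $V$ and every element outside $V$ has at most
  one incoming edge. A base of a CQ must also contain the answer
  variables.
\end{definition}

For example, the domain of $\Amc$ is a base of $\ch_\Tmc(\Amc)$. Bases
are closed under intersection, so every CQ $q$ has a least base
$\core(q)$.

Let $R$ be a base of a rooted CQ $q$. On a shortest path from $R$ to a
variable outside $R$, the first edge points away from $R$. So does each
later edge, since otherwise a variable outside $R$ would have two
incoming edges. Deleting the edges inside $R$ therefore leaves disjoint
directed trees, one rooted at each $y\in R$. We denote them by $q_{R,y}$
and view them as concepts. For $R=\core(q)$, they are the \emph{trees of
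$q$}.

\begin{definition}[Fork rewriting]
  A \emph{fork} in a CQ is a pair of distinct edges $r(x,y),r(x',y)$
  where $y$ is not an answer variable. It is \emph{eliminated} by
  identifying $x$ and $x'$. A \emph{fork rewriting} of $q_0$ is the
  result of zero or more fork eliminations, starting from $q_0$.
\end{definition}

Fork rewritings are quotients of $q_0$. So there are finitely many, they
are rooted if $q_0$ is, and a match of any of them gives a match of
$q_0$.

\begin{lemma}
\label{lem:fork}
  Let $V$ be a base of $\Imc$ and let $q_0$ have a match in $\Imc$ for a
  tuple $\abf$ over $V$. Then some fork rewriting $q$ of $q_0$ has a
  match $h$ for $\abf$ in $\Imc$ such that $h^{-1}(V)$ is a base of $q$.
\end{lemma}
\begin{proof}
  Among the fork rewritings that have a match $h$ for $\abf$, take $q$
  with the fewest variables. The set $h^{-1}(V)$ contains the answer
  variables, and no edge enters it from outside. Two distinct edges
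  $r(x,y),s(x',y)$ with $h(y)\notin V$ would have the same image, so
  that $r=s$ and $h(x)=h(x')$. Eliminating this fork would contradict
  the choice of $q$. \qed
\end{proof}

\section{Rooted CQs}
\label{sect:rCQs}

We first recall the algorithm $\bc$ of \cite{HL17}. A \emph{backward
step} with $E\sqsubseteq F$ at a node $z$ of a concept $C$ deletes all
atoms $A(z)$ with $\models F\sqsubseteq A$ and all branches
$\exists r.G$ at $z$ with $\models F\sqsubseteq\exists r.G$, and then
attaches $E$ at $z$. The step is applicable only if it deletes
something. Its result $D$ satisfies
$\{E\sqsubseteq F\}\models D\sqsubseteq C$. \emph{Pruning} a concept
means deleting one branch, at any node.

The input to $\bc$ is an OMQ $(\Smc,\Gamma,N(x))$ and a TBox
$\Smin\supseteq\Smc$. A concept $C$ is \emph{minimal} if
$\Smin\models C\sqsubseteq N$ and every pruning destroys this property.
The algorithm starts with $M=\{N\}$. In a fair order, it performs every
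backward step with an inclusion from $\Smc$ on every member of $M$,
prunes the result in any way until it is minimal, and adds it to $M$.
The \emph{output} is the possibly infinite set of $\Gamma$-concepts that
are in $M$ in the limit.

\smallskip

Now let $Q=(\Tmc,\Sigma,q_0)$ be from $(\EL,\text{rCQ})$. We construct
one input to $\bc$ for each fork rewriting $p$ of $q_0$. Put
$V=\core(p)$ and let $K_p$ be the structure with domain $V$ whose only
atoms are the edges of $p$ inside $V$. We call $p$ \emph{admissible} if
$K_p$ is a $\Sigma$-structure.

We extend the \emph{original} vocabulary with \emph{fresh} names: a
concept name $N$, and for each $x\in V$, marked copies $A^x$ and $r^x$
of the original names and auxiliary concept names $A^x_{\exists r.G}$.
For an original concept
$D=A_1\sqcap\dots\sqcap A_n\sqcap\exists r_1.G_1\sqcap\dots\sqcap
\exists r_m.G_m$, set
\begin{align*}
  D^x &= A_1^x\sqcap\dots\sqcap A_n^x\sqcap
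     \exists r_1^x.G_1\sqcap\dots\sqcap\exists r_m^x.G_m,\\
  D^x_L &= A_1^x\sqcap\dots\sqcap A_n^x\sqcap
     A^x_{\exists r_1.G_1}\sqcap\dots\sqcap A^x_{\exists r_m.G_m}.
\end{align*}
A concept $C$ is \emph{conformant} if it is the conjunction of concepts
$(C_x)^x$, $x\in V$, where the \emph{components} $C_x$ are original
concepts. It encodes the CQ $\pi_p(C)$ that is obtained from $K_p$ by
attaching each $C_x$ at $x$ and that has the answer tuple $\xbf_p$. Let
$\widehat p$ be the conformant concept whose components are the trees of
$p$, so that $\pi_p(\widehat p\,)=p$. Define
$Q_p=(\Tmc_p,\Sigma_p,N(x))$ by
\[
  \Tmc_p=\Tmc\cup\{E^x\sqsubseteq F^x\mid E\sqsubseteq F\in\Tmc,\ x\in V\}
  \cup\{\widehat p\sqsubseteq N\},
\]
where $\Sigma_p$ consists of $\Sigma$ and the marked copies of those
names in $\Sigma$ that occur in $\Tmc$ or in a tree of $p$.

A \emph{splitting} $(q,R,\nu)$ consists of a fork rewriting $q$ of
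$q_0$, a base $R=\{y_1,\dots,y_k\}$ of $q$, and a map $\nu:R\to V$ that
sends $\xbf_q$ to $\xbf_p$ and the edges of $q$ inside $R$ to edges of
$K_p$. The TBox $\Tmin$ contains $\Tmc_p$ and, for each splitting, the
inclusion
\begin{equation}
  (q_{R,y_1})^{\nu(y_1)}\sqcap\dots\sqcap(q_{R,y_k})^{\nu(y_k)}
  \sqsubseteq N. \tag{S}
\end{equation}
Note that $\widehat p\sqsubseteq N$ is the instance of (S) for
$(p,V,\mathrm{id})$. Finally, $\Tmin$ contains the following inclusions,
for all $x\in V$ and all subconcepts $\exists r.G$ of left-hand sides
in~$\Tmc$:
\begin{align}
  E^x_L &\sqsubseteq F^x
    &&\text{for each } E\sqsubseteq F\in\Tmc, \tag{P1}\\
  \exists r^x.G &\sqsubseteq A^x_{\exists r.G}, \tag{P2}\\
  G^y_L &\sqsubseteq A^x_{\exists r.G}
    &&\text{for each edge } r(x,y) \text{ of } K_p. \tag{P3}
\end{align}
These have polynomial size. The numbers of fork rewritings and
splittings are at most exponential in the size of $q_0$ and do not
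depend on $\Tmc$.

This is the construction of \cite[Section~4]{HL17} with two corrections:
we have added (P1)--(P3), taken from \cite[Section~3]{HL17}, and we will
use only admissible $p$. The theorem fails if either correction is
dropped.

\begin{example}
\label{ex:counter}
  Let $\Tmc$ and $q_0$ be as in the introduction and
  $\Sigma=\{A,B,r,s\}$, so that $Q$ is FO-rewritable. The only fork
  rewriting is $p=q_0$, and the only inclusion (S) is
  $A^x\sqcap B^y\sqsubseteq N$. Without (P1)--(P3), the algorithm
  outputs all of
  \[
    B^y\sqcap\exists s^x.A,\quad
    B^y\sqcap\exists s^x.\exists s.A,\quad
    B^y\sqcap\exists s^x.\exists s.\exists s.A,\quad\dots
  \]
  They are minimal because any pruning deletes $A$, after which $A^x$
  cannot be derived. With (P3) and (P1), we have
  $B^y\sqsubseteq A^x_{\exists r.B}\sqsubseteq A^x$, and the output is
  $\{A^x\sqcap B^y,\,B^y\}$.

  For the second correction, keep $q_0$ and take
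  $\Tmc=\{\exists s.A\sqsubseteq A\}$ and $\Sigma=\{A,B,s\}$. The
  displayed concepts are now output even with (P1)--(P3). But $Q$ has no
  answers on any $\Sigma$-ABox and is thus FO-rewritable. Here $p=q_0$
  is not admissible.
\end{example}

We have also spelled out three conventions that we take to be implicit
in \cite{HL17}. A backward step must delete something, which is needed
there for the output to be conformant. The trees of $p$ are rooted in
the core. And $\nu$ maps into the core, as otherwise the query
$\exists y\,r(x,y)$ would produce the inclusion $\top\sqsubseteq N$.

\begin{proposition}
\label{prop:main}
  Let $Q=(\Tmc,\Sigma,q_0)$ be from $(\EL,\text{rCQ})$. Let $p$ range
  over the admissible fork rewritings of $q_0$, and let $O_p$ be the
  output of any run of $\bc(Q_p,\Tmin)$.
  \begin{enumerate}
  \item If every $O_p$ is finite, then
    $\bigvee_p\bigvee_{C\in O_p}\pi_p(C)$ is a UCQ-rewriting of $Q$.
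  \item Otherwise, $Q$ has no FO-rewriting.
  \end{enumerate}
  Point~1 remains true if {\upshape(P1)--(P3)} are omitted, if $p$
  ranges over all fork rewritings, or both.
\end{proposition}

The proof is in Appendix~\ref{app:main}. It rests on three independent
facts. A conformant concept $C$ implies $N$ under $\Tmin$ iff $\pi_p(C)$
implies $q_0$ under $\Tmc$ (Lemma~\ref{lem:enc}). Backwards chaining is
complete no matter how its results are pruned (Lemma~\ref{lem:chain}).
And an FO-rewritable rooted query looks only a bounded distance away
from its answers (Lemma~\ref{lem:local}).

\section{Black Box Reductions and Tree-quantified CQs}
\label{sect:box}

If $\Tmin$ is used for chaining as well as for minimization, then we are
simply rewriting the atomic OMQ $Q^+_p=(\Tmin,\Sigma_p,N(x))$. This
suggests a statement that does not refer to any algorithm. Call a
rewriting of $Q^+_p$ \emph{conformant} if it is a finite disjunction of
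conformant $\Sigma_p$-concepts, each viewed as a CQ with its root as the
answer variable.

\begin{proposition}
\label{prop:box}
  An OMQ $Q=(\Tmc,\Sigma,q_0)$ from $(\EL,\text{rCQ})$ is FO-rewritable
  iff $Q^+_p$ is FO-rewritable for every admissible fork rewriting $p$
  of $q_0$. In this case, each of these $Q^+_p$ has a conformant
  rewriting. For any choice of conformant rewritings $\varphi_p$, the
  UCQ $\bigvee_p\bigvee_{D\in\varphi_p}\pi_p(D)$ is a rewriting of $Q$.
\end{proposition}

An rCQ $q_0$ is \emph{tree-quantified} if its answer variables form a
base. As in \cite{HL17}, we may then replace each tree $C$ of $q_0$ that
has more than one node with a new concept name $A_C\notin\Sigma$ and add
$C\sqsubseteq A_C$ to $\Tmc$. The result is an equivalent OMQ in which
all variables are answer variables. Its query $p$ is its own only fork
rewriting, and the only splitting is the identity. If $p$ is not
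admissible, then $Q$ has no answers. Otherwise,
Proposition~\ref{prop:box} reduces $Q$ to the single OMQ $Q^+_p$, in
polynomial time.

Since $E^x\sqsubseteq F^x$ follows from (P1) and (P2), the TBox of
$Q^+_p$ is equivalent to the one in \cite[Section~3]{HL17}. We thus
obtain Proposition~1 of \cite{HL17}, with two provisos: the roles
between answer variables must be in $\Sigma$, and concept names from
$\Sigma$ that occur only in the query must also have their marked copies
in the new signature.

\section{Conclusion}

Once inferences along the edges of the core are added and inadmissible
fork rewritings are skipped, the reduction of Hansen and Lutz is correct
for all OMQs from $(\EL,\text{rCQ})$, and this can be shown without
comparing runs of algorithms. Example~\ref{ex:counter} concerns the
printed construction; we have not examined the implementation. We leave
open whether the exponentially many fork rewritings and splittings in
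Proposition~\ref{prop:box} can be avoided while keeping an equally
direct translation of rewritings.

\appendix

\section{Proofs for Section~\ref{sect:rCQs}}
\label{app:main}

\begin{lemma}
\label{lem:enc}
  Let $p$ be a fork rewriting of $q_0$ and $C$ a conformant concept.
  Then $\Tmin\models C\sqsubseteq N$ iff $\pi_p(C)\models Q(\xbf_p)$.
\end{lemma}
\begin{proof}
  ``$\Rightarrow$''. Let $\Imc=\ch_\Tmc(\pi_p(C))$. Expand it to a
  structure $\Jmc$ by adding, for every element $e$ and every $x\in V$,
  \begin{itemize}
  \item $A^x(e)$ if $x\in A^\Imc$, and $A^x_{\exists r.G}(e)$ if
    $x\in(\exists r.G)^\Imc$;
  \item $r^x(e,e')$ for every edge $r(x,e')$ of $\Imc$;
  \item $N(e)$ if $q_0$ has a match for $\xbf_p$ in $\Imc$.
  \end{itemize}
  For an original concept $D$, both $D^x$ and $D^x_L$ hold everywhere in
  $\Jmc$ if $x\in D^\Imc$, and nowhere otherwise. As $\Imc$ is a model
  of $\Tmc$ that contains $K_p$, it follows that $\Jmc$ satisfies
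  $\Tmc$, the inclusions $E^x\sqsubseteq F^x$, and (P1)--(P3). It also
  satisfies (S): if the left-hand side holds, then $\nu$ extends to a
  match of $q$ for $\xbf_p$ in $\Imc$, which gives a match of $q_0$. So
  $\Jmc$ is a model of $\Tmin$. Since $C$ holds everywhere in $\Jmc$, so
  does $N$, and thus $q_0$ has a match for $\xbf_p$ in $\Imc$.

  \smallskip
  ``$\Leftarrow$''. Let $\Jmc=\ch_{\Tmin}(C)$, a tree with root $o$. We
  have to show $o\in N^\Jmc$. Form $\Imc$ from the disjoint union of
  $K_p$ and $\Jmc$ by replacing each atom $A^x(o)$ with $A(x)$ and each
  edge $r^x(o,e)$ with $r(x,e)$, and dropping all other atoms with fresh
  names. Then $V$ is a base of $\Imc$. For all $x\in V$, we have:
  \begin{itemize}
  \item[(a)] for an original concept $D$, $o\in(D^x)^\Jmc$ iff $D$ maps
    to $\Imc$ with its root sent to $x$ and all other nodes sent outside
    $V$;
  \item[(b)] for a subconcept $E$ of a left-hand side in $\Tmc$,
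    $x\in E^\Imc$ implies $o\in(E^x_L)^\Jmc$.
  \end{itemize}
  Point~(a) restates the definition of $\Imc$. For (b), use induction on
  the depth of $E$ and consider each top-level conjunct. Concept names
  are covered by (a). If a conjunct $\exists r.G$ is witnessed by a
  successor of $x$ outside $V$, use (a) and (P2). If it is witnessed by
  $y\in V$, use the induction hypothesis for $G$ and (P3).

  Now $\Imc$ is a model of $\Tmc$. Indeed, elements outside $V$ satisfy
  the same original concepts as in $\Jmc$, and for elements of $V$ we
  apply (b), (P1), and (a) in turn. By (a), $\pi_p(C)$ maps to $\Imc$ by
  a homomorphism that fixes $V$. Hence $q_0$ has a match for $\xbf_p$ in
  $\Imc$. Take $q$ and $h$ from Lemma~\ref{lem:fork} and put
  $R=h^{-1}(V)$. Then $(q,R,h|_R)$ is a splitting, and by (a), $o$
  satisfies the left-hand side of its inclusion (S). So $o\in N^\Jmc$.
  \qed
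\end{proof}

In the next lemma, a backward step or a pruning on a family
$(C_x)_{x\in V}$ of concepts means one on any of its components. The
family \emph{holds at $g$} in $\Imc$ if $g(x)\in C_x^\Imc$ for all
$x\in V$.

\begin{lemma}
\label{lem:chain}
  Let $\Smc$ be a TBox, $V$ a finite set, and $M$ a set of families
  $(C_x)_{x\in V}$. Assume that every backward step with an inclusion
  from $\Smc$ on a member of $M$ yields, after zero or more prunings, a
  member of $M$. Let $g$ map $V$ into a finite structure $\Amc$. If some
  member of $M$ holds at $g$ in $\ch_\Smc(\Amc)$, then some member holds
  at $g$ in $\Amc$.
\end{lemma}
\begin{proof}
  Let $\Amc_i$ be the first stage of the chase in which some member
  holds at $g$, and suppose that $i>0$. Then $\Amc_i$ arises by
  attaching $F$ at some $e\in E^{\Amc_{i-1}}$, where
  $E\sqsubseteq F\in\Smc$. Given a member and a homomorphism $h$ to
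  $\Amc_i$ witnessing that it holds at $g$, call an atom of the member
  \emph{bad} if its image is not in $\Amc_{i-1}$. Choose the member and
  $h$ with the fewest bad atoms. By the choice of $i$, there is at least
  one.

  Take a bad atom $A(z)$ or $r(z,z')$ with $z$ as close to a root as
  possible. Then $h(z)$ is an element of $\Amc_{i-1}$ at which a new
  atom starts, so $h(z)=e$. In the first case,
  $\models F\sqsubseteq A$. In the second, $h$ sends the entire branch
  $\exists r.G$ that starts with $r(z,z')$ into the new copy of $F$, so
  $\models F\sqsubseteq\exists r.G$. Either way, the backward step with
  $E\sqsubseteq F$ at $z$ deletes this atom. The copy of $E$ that it
  attaches can be mapped to $\Amc_{i-1}$, since $e\in E^{\Amc_{i-1}}$.
  After pruning, we have a member with fewer bad atoms, a contradiction.
  \qed
\end{proof}

Let $\Amc|_{d,\abf}$ be the substructure of $\Amc$ induced by the
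elements at distance at most $d$ from $\abf$. We use the locality of FO
\cite{Gaifman82}, see also \cite[Chapter~4]{Libkin04}: for every FO
formula $\varphi$, there is a $d\geq1$ such that, in every finite
structure $\Bmc$, $\varphi(\abf)$ and $\varphi(\bbf)$ have the same
truth value whenever some isomorphism from $\Bmc|_{d,\abf}$ to
$\Bmc|_{d,\bbf}$ sends $\abf$ to $\bbf$.

\begin{lemma}
\label{lem:local}
  Let $Q=(\Tmc,\Sigma,q)$ be any FO-rewritable OMQ from
  $(\EL,\text{rCQ})$. There is a $d$ such that $\Amc\models Q(\abf)$
  implies $\Amc|_{d,\abf}\models Q(\abf)$, for all finite
  $\Sigma$-structures $\Amc$ and tuples $\abf$.
\end{lemma}
\begin{proof}
  The chase treats connected components separately and keeps them
  apart. Since $q$ is rooted, each component of $q$ is matched within
  the chase of a single component of the data, namely the one containing
  its answers.

  Take $d$ from the locality of a rewriting of $Q$. If $\Amc$ is an
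  ABox, then so is the disjoint union of $\Amc$ and $\Amc|_{d,\abf}$. In
  this union, the first copy of $\abf$ is an answer to $Q$. By locality,
  so is the second. By the first paragraph,
  $\Amc|_{d,\abf}\models Q(\abf)$.

  It remains to allow elements that occur in no atom. If $\Sigma$ has no
  role name, then all components are singletons and the claim is
  immediate. Otherwise, put a $\Sigma$-loop on each such element and
  apply the previous case to the resulting ABox. This gives the required
  match for each component of $q$ whose answers received no loop. For
  the other components, keep the match in $\ch_\Tmc(\Amc)$, which lies
  in the chase of a single element of $\abf$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
  Let $M_p$ be the set of concepts generated by the run for $p$, other
  than $N$. The only backward step on $N$ yields $\widehat p$. On a
  conformant concept, only the inclusions $E^x\sqsubseteq F^x$ are
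  applicable at the root, and only those of $\Tmc$ elsewhere. These
  steps are exactly the backward steps with $\Tmc$ on its components.
  Thus all members of $M_p$ are conformant and, viewed as families, they
  satisfy the assumption of Lemma~\ref{lem:chain} for $\Smc=\Tmc$.

  \smallskip\noindent\emph{Soundness.}
  Every $C\in O_p$ satisfies $\Tmin\models C\sqsubseteq N$, so
  $\pi_p(C)\models Q(\xbf_p)$ by Lemma~\ref{lem:enc}. Hence a match of
  $\pi_p(C)$ for $\abf$ in an ABox $\Amc$ implies $\Amc\models Q(\abf)$.

  \smallskip\noindent\emph{Completeness.}
  Let $\Amc$ be a $\Sigma$-ABox with $\Amc\models Q(\abf)$. Apply
  Lemma~\ref{lem:fork} to $\ch_\Tmc(\Amc)$, with the domain of $\Amc$ as
  the base. As the core is the least base, we get a fork rewriting $p$
  and a match for $\abf$ whose restriction $g$ to $\core(p)$ takes values
  in $\Amc$. The chase adds no edges between elements of $\Amc$, so $g$
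  is a homomorphism from $K_p$ to $\Amc$, and $p$ is admissible. The
  family $\widehat p$ holds at $g$ in $\ch_\Tmc(\Amc)$, and so does its
  pruned version in $M_p$. By Lemma~\ref{lem:chain}, some $C\in M_p$
  holds at $g$ in $\Amc$. Its components are then $\Sigma$-concepts, so
  $C\in O_p$, and $g$ extends to a match of $\pi_p(C)$ for $\abf$
  in~$\Amc$.

  This proves Point~1. Soundness does not use admissibility and persists
  if we minimize with a subset of $\Tmin$, and completeness does not
  depend on the minimization. This gives the last sentence of the
  proposition.

  \smallskip\noindent\emph{Finiteness.}
  Let $Q$ be FO-rewritable, $d$ as in Lemma~\ref{lem:local}, and $p$
  admissible. Let $C$ be a minimal conformant $\Sigma_p$-concept. Then
  $\pi_p(C)$ is a $\Sigma$-structure, and $\pi_p(C)\models Q(\xbf_p)$ by
  Lemma~\ref{lem:enc}. Suppose that $C$ has a leaf at depth greater than
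  $d$, and prune it to obtain $C'$. Since $\pi_p(C')$ contains
  $\pi_p(C)|_{d,\xbf_p}$, Lemma~\ref{lem:local} gives
  $\pi_p(C')\models Q(\xbf_p)$. By Lemma~\ref{lem:enc},
  $\Tmin\models C'\sqsubseteq N$, contradicting minimality. So $C$ has
  depth at most $d$.

  No node of a minimal concept has two isomorphic branches, because one
  of them could be pruned. By induction on $d$, there are only finitely
  many concepts of depth at most $d$ with this property over the
  finitely many names in $\Tmin$. Hence $O_p$ is finite, which proves
  Point~2. \qed
\end{proof}

\section{Proofs for Section~\ref{sect:box}}

\begin{proof}[of Proposition~\ref{prop:box}]
  For admissible $p$, let $O^+_p$ be the output of a run of
  $\bc(Q^+_p,\Tmin)$. Both sides of each inclusion in
  $\Tmin\setminus\Tmc$ have only fresh names at the top level and only
  original names below. By induction, these inclusions are applied only
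  at the root, those of $\Tmc$ only below it, and all generated concepts
  have that same shape. So the members of $O^+_p$ are conformant. They
  all imply $N$ under $\Tmin$. Together with Lemma~\ref{lem:chain}, for
  $\Smc=\Tmin$ and families with one component, this shows that for all
  finite $\Sigma_p$-structures~$\Bmc$,
  \begin{equation}
    \Bmc\models Q^+_p(b)
    \quad\text{iff}\quad
    b\in C^\Bmc\text{ for some }C\in O^+_p. \tag{$*$}
  \end{equation}

  If $Q$ is FO-rewritable, then $O^+_p$ is finite by the finiteness
  argument above, and by $(*)$ it gives a conformant rewriting of
  $Q^+_p$. Conversely, let every $Q^+_p$ be FO-rewritable. Applied to
  $Q^+_p$, Lemma~\ref{lem:local} bounds the depth of minimal
  $\Sigma_p$-concepts. As above, each $O_p$ is then finite, and $Q$ is
  FO-rewritable by Proposition~\ref{prop:main}.

  Finally, let the $\varphi_p$ be conformant rewritings. We may assume
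  $\Sigma\neq\emptyset$, as otherwise there is no $\Sigma$-ABox to
  consider. We claim that a conformant $\Sigma_p$-concept $C$ satisfies
  $\Tmin\models C\sqsubseteq N$ iff some $D\in\varphi_p$ maps to $C$,
  root to root. If $C\neq\top$, this holds because $C$ is a
  $\Sigma_p$-ABox. For $C=\top$, take a $\Sigma$-ABox of the form
  $\{A(b)\}$ or $\{r(b,b)\}$. The only conformant concept that $b$
  satisfies is $\top$. So $(*)$ gives $\top\in\varphi_p$ iff
  $\top\in O^+_p$, and by $(*)$ for $\Bmc=\top$, the latter holds iff
  $\Tmin\models\top\sqsubseteq N$.

  By the claim, every $D\in\varphi_p$ implies $N$ under $\Tmin$, so the
  soundness argument applies to $\pi_p(D)$. Also by the claim, for each
  $C\in O_p$ some $D\in\varphi_p$ maps to $C$, and then $\pi_p(D)$ maps
  to $\pi_p(C)$ with the core fixed. So completeness carries over from
  the sets $O_p$ to the $\varphi_p$. \qed
\end{proof}

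\end{document}
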